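# On the Posterior Number of Clusters When the True Mixture Is Infinite

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dirichlet process mixture models are intended for data in which new clusters keep appearing, yet theory for their posterior number of clusters $K_n$ has centred on finite mixtures. We determine the growth of $K_n$ for infinite Gaussian location mixtures with a random mixing measure, in every dimension $d\ge2$. If the true number of clusters $K_n^0$ grows like $(\log n)^\beta$ with $\beta<d$, then $K_n\sim K^0_{\lfloor\sqrt n\rfloor}+\frac\alpha2\log n$, where $\alpha$ is the concentration. For faster growth, $K_n$ saturates at order $(\log n/\log\log n)^d$, and we give the crossover with its exact constant. We also treat a gamma prior on $\alpha$ and Pitman–Yor mixtures. This answers, for $d\ge2$, a question of Yang, Xia, Ho and Jordan.

## 1 Introduction

The Dirichlet process [7] and the Pitman–Yor process [15] give priors on mixtures with infinitely many components [3]. In a Dirichlet process mixture model (DPMM) with concentration $\alpha$, the number $K_n$ of clusters among $n$ observations grows a priori like $\alpha\log n$. In a Pitman–Yor process mixture model (PYPMM) with discount $\xi$, it grows like $n^\xi$.

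Most results on the posterior of $K_n$ assume a finite true mixture. Miller and Harrison [13] proved inconsistency in that case. A hyperprior or a vanishing $\alpha$ limits the overestimation in some settings [5, 14]. Ascolani [4] recently showed that $K_n$ has order $\log n$ when $\alpha$ is large enough. He also observed that the data govern the mixing weights down to $n^{-1/2}$, and the prior governs them below that level.

These models are, however, meant for populations with infinitely many components. Yang, Xia, Ho and Jordan [19], who gave lower bounds on the posterior odds of consecutive values of $K_n$, close by asking whether the posterior then reproduces the true growth rate. They single out data from a Dirichlet process mixture of normals. Infinite mixtures are also left open in [4].

We answer this question for Gaussian location mixtures in dimension $d\ge2$. Let $K_n^0$ be the true number of clusters, and put
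$$D_n=\frac1{(d+1)!}\Big(\frac{\log n}{\log\log n}\Big)^d .$$
For the random truths specified in Section 2, we prove the following.

- If $K_n^0$ grows regularly and slightly more slowly than $(\log n)^d$, or slower still, then under a uniform or Gaussian base measure
$$K_n\sim\frac\alpha2\log n+\Big[\big(K^0_{\lfloor\sqrt n\rfloor}\big)^{-1/d}+D_n^{-1/d}\Big]^{-d}.$$
In particular, a Dirichlet process truth with concentration $\alpha_0$ gives $K_n\sim\frac{\alpha+\alpha_0}2\log n$.
- If $\alpha$ has a gamma prior and $K_n^0$ grows like $(\log n)^\beta$ with $\beta<d$, then $K_n/K_n^0\to2^{1-\beta}$. The posterior is therefore correct to first order exactly when $\beta=1$.
- Under a uniform base measure, $K_n=O(D_n)$ for every data set of radius at most $3\sqrt{\log n}$. This order is attained by Pitman–Yor truths and by truths with a mixing density.
- A PYPMM with a uniform base measure reports $n^{\xi/2+o(1)}$ clusters on Dirichlet process data. On Pitman–Yor data it reports $n^{\xi+o(1)}$, whatever the true discount.

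The usual prior-mass argument [8] loses a power of $n$ for each true component, which is too much here. We instead compare the true and Bayesian laws of the data after averaging over the truth. We combine this with a quantitative form of the Alexander–Hirschowitz theorem, whose qualitative form has been used to study identifiability of Gaussian mixtures from moments [1].

Section 2 gives the setting and tools. Section 3 treats the DPMM and Section 4 the PYPMM. Section 5 discusses what remains open.

*Notation:* Put $\ell=\log n$, $R=\log\ell$ and $L=\ell/R$, and let $S$ be the centred ball of radius $R$. The standard normal density is $\phi$, and $f_\mu=\phi*\mu$. For a degree $m$, put $M=\binom{m+d}d$. For a polynomial $p$, $\|p\|$ is the Euclidean norm of its coefficients. Constants $c,C$ do not depend on $n$. "W.h.p." means with probability tending to one, and for random quantities $\sim$ and $o(1)$ hold in probability. We often use that $e^{CR\sqrt\ell}$, and $R^{Cm}$ for $m=O(L)$, are $n^{o(1)}$.

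## 2 Preliminaries

Throughout, $d\ge2$. The DPMM is
$$G\sim\mathrm{DP}(\alpha H),\qquad\vartheta_i\mid G\overset{iid}\sim G,\qquad X_i\mid\vartheta_i\sim N(\vartheta_i,I_d),$$
and $K_n$ is the number of atoms of $G_n=n^{-1}\sum_i\delta_{\vartheta_i}$. The base measure $H$ has density $h$. It is either uniform on a convex body $\Theta$ or equal to $N(0,\sigma^2I_d)$.

We write $G=\mu/T$ with $\mu=\sum_ju_j\delta_{\theta_j}$. The pairs $(u_j,\theta_j)$ form a Poisson process with intensity $\alpha u^{-1}e^{-u}du\,H(d\theta)$, and we call $u_j$ a *jump*. The total mass $T$ is $\mathrm{Gamma}(\alpha,1)$ and independent of $G$ and the data. The likelihood is $\mathcal L(\mu)=\prod_if_{\mu/T}(X_i)$. Given $\mu$ and the data, observations are allocated independently, with $X_i$ going to atom $j$ with probability $u_j\phi(X_i-\theta_j)/f_\mu(X_i)$.

The closest earlier result is the following. We do not use it.

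**Theorem 2.1** ([4, Theorem 4]). *Let the data come from a finite mixture of a smooth location family. Let the parameter space be compact, and let the base density be continuous and positive at the true atoms. If $\alpha$ is large enough, there are $c,C>0$ such that $c\alpha\log n\le K_n\le C\alpha\log n$ with posterior probability tending to one.*

**The truth.** Given $G_0$, the data are i.i.d. from $f_{G_0}$. Unless stated otherwise, $G_0=\mu_0/T_0$ is a normalized completely random measure, with
$$\mu_0=\sum_je^{-y_j}\delta_{\theta_j^0}.$$
The $y_j$ form a Poisson process with intensity $\lambda$, where $\Lambda(y)=\int_{-\infty}^y\lambda<\infty$ and the total mass $T_0$ is finite. The locations are i.i.d. from a law $H_0$ with bounded density $h_0$. If $H$ is uniform, $H_0$ is supported in $\Theta$. If $H$ is Gaussian, $H_0$ is sub-Gaussian. We consider two regimes as $y\to\infty$.

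- **(A)** $\lambda$ is regularly varying with index $\beta-1$ for some $\beta>0$, and $\Lambda(y)=o\big((y/\log\log y)^d\big)$.
- **(B)** $\lambda(y)=O(\Lambda(y))$, and $\Lambda(y)/(y/\log y)^d\to\infty$.

The process $\mathrm{DP}(\alpha_0H_0)$ satisfies (A), with $\Lambda(y)\sim\alpha_0y$. The normalized stable process, with $\lambda(y)=e^{\xi_0y}$ and $0<\xi_0<1$, satisfies (B). Every Pitman–Yor process with discount $\xi_0$ is absolutely continuous with respect to the latter [15], so statements in probability carry over to it.

Under (A), Karamata's theorem [6] gives $\Lambda(y)\sim y\lambda(y)/\beta$. For $y\to\infty$ with $y\le2\ell$, Chebyshev's and Markov's inequalities give, w.h.p.,
$$\#\{j:y_j\le y\}\sim\Lambda(y),\qquad\sum_{y_j>y}e^{-y_j}\le e^{-y}\ell^{d+1},\qquad\theta_j^0\in S\ \text{ if }y_j\le2\ell.\tag{1}$$
Thus w.h.p. the sample uses every atom with $y_j\le(1-\eta)\ell$ and none with $y_j>(1+\eta)\ell$. Hence $K_n^0\sim\Lambda(\ell)$. Also $\max_i|X_i|\le3\sqrt\ell$ w.h.p.

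**Comparing two laws.** Let $\Pi$ be the Bayesian joint law of the data and latent variables. Under $\mathbb P$, the data come from the truth and the latent variables are then drawn from the posterior. All statements in probability refer to $\mathbb P$.

We say the truth has *cost* $B$ if its data law is within $o(1)$, in total variation, of a measure bounded by $e^B$ times the data marginal of $\Pi$. Then
$$\mathbb P(E)\le e^B\,\Pi(E)+o(1)\tag{2}$$
for every event $E$ concerning the data and latent variables. This is an averaged form of the remaining-mass principle [8]. Call $E$ *negligible* if $\Pi(E)\le e^{-n^c}$. When the cost is $n^{o(1)}$, negligible events can be discarded.

Call two mixing measures *indistinguishable* if, after normalization, their laws for $n$ observations are $o(1)$ apart in total variation. To prove cost $B$, it suffices to couple $\mu_0$ with an indistinguishable measure $\tilde\mu$ such that:

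- its jumps are at least $n^{-3}$, and its mass is bounded below in probability;
- on an event of probability $1-o(1)$, its law is at most $e^B$ times the prior law of the atoms with jump at least $n^{-3}$.

Indeed, the remaining prior atoms have expected mass at most $\alpha n^{-3}$, so adding them preserves indistinguishability. On unordered configurations, this prior law has density
$$\pi=\exp\Big(-\alpha\int_{n^{-3}}^\infty\frac{e^{-u}}u\,du\Big)\prod_j\frac{\alpha e^{-u_j}h(\theta_j)}{u_j},\tag{3}$$
whose first factor is at least $e^{-4\alpha\ell}$.

**Moments.** The next lemma is a variant of a bound in [18].

**Lemma 2.2.** *Let $m=0$ or $m\asymp L$. Let $G,G'$ be probability measures on $2S$ with equal moments up to degree $m$. Suppose $|\int g\,d(G'-G)|\le\varepsilon$ for all 1-Lipschitz $g$ with $|g|\le1$. Then $\chi^2(f_{G'}\|f_G)\le\varepsilon^2n^{-m/L+o(1)}$.*

*Proof.* Translate so that $G$ has mean zero. Jensen's inequality gives $f_G\ge e^{-CR^2}\phi$. With $\mathrm{He}_\gamma$ the probabilists' Hermite polynomials and $\Delta_\gamma=\int\theta^\gamma d(G'-G)$,
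$$f_{G'}-f_G=\phi\sum_{|\gamma|>m}\frac{\Delta_\gamma}{\gamma!}\mathrm{He}_\gamma.\tag{4}$$
Since $|\Delta_\gamma|\le\varepsilon(8R)^{|\gamma|}$, orthogonality bounds the divergence by $\varepsilon^2e^{CR^2}\sum_{k>m}(CR)^{2k}/k!$. This is at most $\varepsilon^2n^{o(1)}/m!$. ∎

For a measure with $k$ atoms, use the coordinates $z=(u_j,u_j\theta_j)_{j\le k}$, and let
$$F(z)=\Big(\sum_ju_j\theta_j^\gamma\Big)_{|\gamma|\le m}.$$
Identifying a polynomial with its coefficient vector,
$$DF(z)^{\mathsf T}p=\big(p(\theta_j)-\theta_j\cdot\nabla p(\theta_j),\ \nabla p(\theta_j)\big)_{j\le k}.$$

The Alexander–Hirschowitz theorem [2] states that, for $m\ge5$ and general points, the map $p\mapsto(p(\theta_j),\nabla p(\theta_j))_{j\le k}$ on polynomials of degree at most $m$ has rank $\min\{(d+1)k,M\}$. So some maximal minor of $DF$ is a nonzero polynomial in the locations. It has integer coefficients and degree at most $(d+1)m$ in each coordinate. Integrality makes the theorem quantitative.

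**Lemma 2.3.** *Let $\theta_1,\dots,\theta_k$ be i.i.d. on $S$, with density bounded by a constant.*

*(a) Let $Q(\theta_1,\dots,\theta_k)$ be a polynomial of degree at most $a\ge1$ in each coordinate, with a coefficient of modulus at least one. Then $\Pr(|Q|\le\varepsilon)\le R^{Ck}\varepsilon^{1/(2a)}$.*

*(b) Let $W$ be a space of polynomials of degree at most $m$, and let $k\ge C(1+\dim W)$. With probability at least $1-e^{-ck}$, every $p\in W$ satisfies $\max_j|p(\theta_j)|\ge R^{-Cm}\|p\|$.*

*(c) If $m\to\infty$ and $(d+1)k\ge(1+\delta)M$, then w.h.p. all $M$ singular values of $DF$ are at least $R^{-C_\delta m}$.*

*Proof.* (a) Let $q(t)=q_*\prod_i(t-z_i)$ have degree at most $a$. Each coefficient satisfies $|q_j|\le2^a|q_*|\prod_i\max(1,|z_i|)$. Hence for $|t|\le R$,
$$|q(t)|\ge|q_j|(4R)^{-a}\prod_i\min(1,|t-\operatorname{Re}z_i|).$$
Hölder's inequality gives $\int_{-R}^R|q|^{-1/(2a)}\le12R^2|q_j|^{-1/(2a)}$. Apply this one coordinate at a time, following the exponents of the large coefficient. We get $\mathbb E|Q|^{-1/(2a)}\le R^{Ck}$, and Markov's inequality concludes.

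(b) For $\|p\|=1$, part (a) applied to $\sqrt Mp$ shows that $\{|p|\ge R^{-Cm}\}$ has probability at least $1/2$. For $p\in W$, these sets form a class of VC dimension $O(1+\dim W)$. By the $\varepsilon$-net theorem [10], a sample whose size is a large multiple of the VC dimension meets all of them, with probability at least $1-e^{-ck}$.

(c) Let $A$ be the matrix $DF^{\mathsf T}$ for the first $\lceil M/(d+1)\rceil$ points. By (a), w.h.p. it has an $M\times M$ minor of modulus at least $R^{-CmM}$. The product of its singular values is at least as large, and each is at most $R^{Cm}$. So for fixed $\varepsilon>0$, at most $\varepsilon M$ of them are below $R^{-2Cm/\varepsilon}$.

Let $W$ be the span of the corresponding right singular vectors. For $\varepsilon$ small in terms of $\delta$, part (b) applies to $W$ and the remaining points, which are independent of $W$. Write a unit polynomial as $p_1+p_2$, with $p_1\perp W$ and $p_2\in W$, and take $C'$ large. If $\|p_1\|\ge R^{-C'm}$, the first points give the required bound on $|DF^{\mathsf T}p|$. Otherwise the remaining points do, because $\sup_S|p_1|\le R^{Cm}\|p_1\|$. ∎

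## 3 The Growth of the Number of Clusters in the DPMM

### 3.1 Slowly growing truths

**Theorem 3.1.** *Let $H$ be uniform or Gaussian, and assume (A). Then*
$$K_n\sim\frac\alpha2\log n+\kappa_n,\qquad\kappa_n=\Big[\Lambda\big(\tfrac12\log n\big)^{-1/d}+D_n^{-1/d}\Big]^{-d}.$$

*Remark.* A component of weight $n^{-a}$ is visible in moments of degree up to about $m=(1-2a)L$. There are about $m^d/d!$ such moments, and each component has $d+1$ parameters. Balancing these counts gives $\kappa_n$. The formula is false for $d=1$, as one sees by taking the truth equal to the prior.

*Proof.* Write $N=\Lambda(\ell/2)$ and $\kappa=\kappa_n$. Passing to subsequences, assume that $\kappa/\ell$ and $\kappa/L^d$ converge in $[0,\infty]$. For fixed $t>0$, define $y(t)$ and $m(t)$ by
$$\Lambda(y(t))=t\kappa=m(t)^d/(d+1)!.$$
Regular variation gives
$$\frac{2y(t)}\ell+\frac{m(t)}L=\Big(\frac{t\kappa}N\Big)^{1/\beta}+\Big(\frac{t\kappa}{D_n}\Big)^{1/d}+o(1)\longrightarrow t^{1/\beta}.\tag{5}$$
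The limit holds for $\beta<d$ because $\kappa\sim N=o(D_n)$. For $\beta=d$ it follows from the definition of $\kappa$.

Define the damped moments
$$\Phi(\mu)=\Big(\int\theta^\gamma e^{-|\theta|^2/4}\mu(d\theta)\Big)_{|\gamma|\le m}.$$
Let $V_s$ be the cone of vectors $(\sum_{j\le s}u_j\theta_j^\gamma)_{|\gamma|\le m}$ with $u_j\in\mathbb R$ and $\theta_j\in\mathbb R^d$. It contains $\Phi(\mu)$ whenever $\mu$ has at most $s$ atoms. Distances between these vectors are in the maximum norm. We use four lemmas, proved afterwards.

**Lemma 3.2.** *For each $t\in(1,2^\beta)$, the truth has cost*
$$(t+o(1))\,\kappa\log_+\frac\kappa{\alpha\ell}+O(\kappa+\alpha\ell).$$

**Lemma 3.3.** *Let $1\le m\le L$. Then $|\Phi(\delta_\theta)|\le Cn^{m/(2L)}$ for all $\theta$. For any prior and any truth with cost $n^{o(1)}$, both $\Phi(G)$ and $\Phi(G_n)$ are within $n^{-1/2+m/(2L)+o(1)}$ of $\Phi(G_0)$.*

**Lemma 3.4.** *Fix $\eta>0$. Let $5\le m\le L$, $(d+1)k\le M$, $1\le s\le(1-\eta)k$ and $y\le\ell$. Let $y_1,\dots,y_k\in[0,y]$ and $\theta_1,\dots,\theta_k\in S$ be independent i.i.d. samples with densities bounded by a constant. For large $n$ and every $w\in\mathbb R^M$,*
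$$\Pr\Big\{\operatorname{dist}\Big(w+\Phi\big(\textstyle\sum_je^{-y_j}\delta_{\theta_j}\big),V_s\Big)\le e^{-y}n^{-\eta}\Big\}\le e^{-ckR}.$$

**Lemma 3.5.** *Fix $\eta>0$. For any prior, suppose that the truth satisfies (A) and has cost $n^{o(1)}$, and that $T=n^{o(1)}$. Let $\mu=\mu'+\nu$, where $\nu$ is supported in $S$ and has mass at most $n^{-1/2-2\eta}$ w.h.p. Then w.h.p., uniformly over $\theta\in S$ and all measures $\tilde\nu$ on $S$ with at most this mass,*
$$\mathcal L(\mu'+\tilde\nu)=(1+o(1))\mathcal L(\mu'),\qquad\sum_i\frac{\phi(X_i-\theta)}{f_{\mu'+\tilde\nu}(X_i)}=n^{1+o(1)}.$$

*Step 1: a lower bound.* Fix $t<1$ and put $s=\lfloor t\kappa\rfloor$. We show that w.h.p. no collection of at most $s$ clusters covers at least $n-\sqrt n$ observations.

Choose $t<t_1<t_2<1$, and put $y=y(t_1)$ and $m=\lfloor m(t_2)\rfloor$. If such clusters exist, Lemma 3.3 and (5) give, for a small fixed $\eta$,
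$$\operatorname{dist}(\Phi(\mu_0),V_s)\le n^{-1/2+m/(2L)+o(1)}\le e^{-y}n^{-\eta}.\tag{6}$$
Fix $y_0\ge1$ beyond which $\lambda\le C\Lambda$. Condition on the number $k\sim t_1\kappa$ of true atoms in $[y_0,y]\times S$, and on all other true atoms. These $k$ atoms are i.i.d. with bounded densities, and $M\ge(d+1)t_2\kappa$. By Lemma 3.4, the event (6) has vanishing probability.

*Step 2: the case $\kappa/\ell\to\infty$.* Under $\Pi$, $K_n$ is a sum of independent Bernoulli variables with mean $O(\ell)$. Hence $\Pi(K_n\ge t'\kappa)\le(C\ell/\kappa)^{t'\kappa}$. For $t'>1$, apply (2) and Lemma 3.2 with $1<t<t'$. Together with Step 1, this gives $K_n\sim\kappa$.

*Step 3: the case $\kappa=O(\ell)$.* Here $\kappa\sim N$, because $d\ge2$. Put $v=\ell$. For later use, we argue only from the following properties, where $C_1$ is a fixed constant:
$$v\to\infty,\qquad v=o(L^d),\qquad N\le C_1v,\qquad\text{cost}\le C_1v,\qquad T=n^{o(1)};\tag{7}$$
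$$\alpha\ell\to\infty,\qquad\alpha\ell\le C_1v.\tag{8}$$
Fix $\delta>0$, then a small $\eta>0$, and put $\tau=n^{-1/2-3\eta}$. We divide the atoms of $\mu$ into three groups.

*Heavy atoms* lie in $S$ and have jumps in $[n^{-1/2+3\eta},1]$. Put $m=\lfloor\eta L\rfloor$, $s=\lceil N+\delta v\rceil$ and $k=\lceil N+2\delta v\rceil$. By (1), $s$ true atoms carry all but $n^{-1/2+o(1)}$ of the true mass. Lemma 3.3 therefore gives
$$\operatorname{dist}(\Phi(\mu),V_s)\le n^{-1/2+2\eta}\quad\text{w.h.p.}$$
Now apply Lemma 3.4 to the prior. Condition on the number of heavy atoms and on everything except $k$ of them, chosen at random. The $\Pi$-probability that this inequality holds and there are at least $k$ heavy atoms is at most $e^{-ckR}$. Since $kR/v\to\infty$, (2) shows that w.h.p. there are fewer than $k$ heavy atoms. This part did not use (8).

*Intermediate atoms* are the other atoms in $S$ with jump at least $\tau$, together with the occupied atoms outside $S$. Under $\Pi$, given $\alpha$, the first count is Poisson with mean at most $\alpha(6\eta\ell+1)$. The second is a sum of independent Bernoulli variables with mean $H(S^c)\,O(v)=o(v)$. Each exceeds $\delta v$ with probability at most $(7eC_1\eta/\delta)^{\delta v}$. For small $\eta$, (2) shows that w.h.p. there are at most $2\delta v$ intermediate atoms.

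*Light atoms* lie in $S$ and have jumps below $\tau$. Let $\nu$ be their sum. Under $\Pi$, given $\alpha$, it is independent of $\mu'=\mu-\nu$, and $\mathbb E\,e^{\nu(S)/\tau}\le e^{2\alpha}$. So the event $\nu(S)>n^{-1/2-2\eta}$ is negligible.

By Lemma 3.5, on the complement of this event, the posterior law of $\nu$ given $(\alpha,\mu')$ is w.h.p. at most $1+o(1)$ times its prior law. Hence the following properties, which hold with prior probability tending to one, hold w.h.p.:

- at least $(\frac12-5\eta)\alpha\ell$ light jumps exceed $n^{-1+\eta}$;
- at most $\alpha\ell/2$ light jumps exceed $n^{-1-\eta}$;
- the smaller light jumps sum to at most $n^{-1-\eta/2}$.

By Lemma 3.5 again, a light atom with jump $u$ receives $un^{1+o(1)}$ observations in conditional expectation. Allocations are independent. So w.h.p. the number of occupied light atoms lies between $(\frac12-5\eta)\alpha\ell$ and $\alpha\ell/2$, and they hold at most $\sqrt n$ observations.

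Step 1 now applies to the clusters that are not light. Altogether, w.h.p.,
$$(1-\delta)N+(\tfrac12-5\eta)\alpha\ell\ \le\ K_n\ \le\ N+\tfrac12\alpha\ell+4\delta v.\tag{9}$$
Since $\delta$ and $\eta$ can be arbitrarily small, the theorem follows. ∎

*Proof of Lemma 3.2.* Put $y=y(t)$, so that $y\le\ell$ by (5). The true atoms with $y_j\le y$ have configuration density
$$q=e^{-\Lambda(y)}\prod_j\lambda(y_j)h_0(\theta_j^0)/u_j,\qquad u_j=e^{-y_j}.$$
By (3),
$$\log\frac q\pi\le4\alpha\ell+T_0+\sum_j\log\frac{h_0}h(\theta_j^0)+\sum_j\log\frac{\lambda(y_j)}\alpha.$$
The first sum is at most $C\Lambda(y)$ w.h.p., since $\log(h_0/h)\le C(1+|\theta|^2)$.

Given the number of atoms, the variables $U_j=\Lambda(y_j)/\Lambda(y)$ are i.i.d. uniform. Potter's bounds [6] give $\lambda(y_j)\le C(\Lambda(y)/y)U_j^{-2/\beta}$ for $y_j$ above a constant. The finitely many other atoms contribute a term independent of $n$. Thus w.h.p.
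$$\log\frac q\pi\le(t+o(1))\,\kappa\log_+\frac\kappa{\alpha y}+O(\kappa+\alpha\ell).\tag{10}$$

By (1), deleting the atoms with $y_j>2\ell$ gives an indistinguishable measure supported in $S$. If $\kappa=o(L^d)$, then $y\sim t^{1/\beta}\ell/2$. By (1) and Lemma 2.2 with $m=0$, we may then delete all atoms with $y_j>y$. So (10) proves the lemma in this case.

Suppose now that $\kappa\asymp L^d$. Deleting these atoms could be detected, so we absorb their moments into larger atoms. Choose $1<t_1<t_2<t$, and put $m=\lceil m(t_1)\rceil\asymp L$ and $y'=y(t_2)$. Since $\Lambda(y)\asymp m^d$, condition (A) gives $y/(m\log R)\to\infty$. Also $y-y'\asymp y$. Therefore
$$R^{Cm}e^{y'-y}\le e^{-m}\quad\text{eventually, for every }C.\tag{11}$$

Let $z$ be the coordinates of the atoms with $y_j\le y'$. Their number is $\sim t_2\kappa$, whereas $M\sim(d+1)t_1\kappa$. By Lemma 2.3(c), w.h.p. the singular values of $DF(z)$ are at least $R^{-Cm}$. Let $w$ be the ordinary moment vector of the atoms with $y<y_j\le2\ell$. It is independent of the retained atoms, and $|w|\le R^{Cm}e^{-y}$ w.h.p.

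Move $z$ for unit time along the vector field
$$g=DF^{\mathsf T}(DF\,DF^{\mathsf T})^{-1}w.$$
Consider the region where the jumps exceed $e^{-y'}/2$, the locations lie in $2S$, and the singular values exceed half the bound above. There $\|D^2F\|\le R^{Cm}e^{y'}$, and so
$$|g|\le R^{Cm}e^{-y},\qquad\|Dg\|\le R^{Cm}e^{y'-y}.$$
By (11), the trajectory stays in this region, and each location and log-jump changes by at most $e^{-m}$. If $H$ is uniform, w.h.p. no location starts that close to $\partial\Theta$, so none leaves $\Theta$. The time-one map is injective and has Jacobian $1+o(1)$. It changes the prior density, written in the coordinates $z$, by a factor $1+o(1)$.

Let $\tilde\mu$ consist of the moved atoms and the atoms with $y'<y_j\le y$. The flow increases $F$ by exactly $w$. So $\tilde\mu$ has the same moments up to degree $m$, including total mass, as the truth truncated at $2\ell$. Lemma 2.2 applies with $\varepsilon=e^{-y}n^{o(1)}$, and (5) gives
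$$n\chi^2\le n^{1-2y/\ell-m/L+o(1)}\to0.$$
Thus $\tilde\mu$ is indistinguishable from $\mu_0$.

Given $w$, the original retained configuration is determined by $\tilde\mu$ and the subset of atoms that moved. There are $2^{O(\kappa)}$ such subsets, so the bound (10) also holds for the law of $\tilde\mu$. Finally, $\log(\ell/y)\le\log R=o(\log(\kappa/\ell))$, so we may replace $y$ by $\ell$ in (10). ∎

*Proof of Lemma 3.3.* Let $\mathsf H_\gamma$ be the physicists' Hermite polynomials, and put $\psi_\gamma(x)=2^{d/2}\mathsf H_\gamma(x)e^{-|x|^2/2}$. Their generating function $e^{2x\cdot t-|t|^2}$ gives
$$\int\psi_\gamma(x)\phi(x-\theta)\,dx=\theta^\gamma e^{-|\theta|^2/4}.$$
The inequality $|\mathsf H_k(x)|e^{-x^2/2}\le(2^kk!)^{1/2}$ [11] gives $|\psi_\gamma|\le C(2m)^{m/2}\le Cn^{m/(2L)}$. This proves the first claim.

Apply Hoeffding's inequality to $n^{-1}\sum_i\psi_\gamma(X_i)$ under $\Pi$, conditionally on $G$ and then conditionally on the $\vartheta_i$. Outside negligible events, this vector is within $n^{-1/2+m/(2L)+\eta}$ of both $\Phi(G)$ and $\Phi(G_n)$. Under the truth it is w.h.p. equally close to $\Phi(G_0)$. ∎

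*Proof of Lemma 3.4.* We bound the volume of a tube around $V_s$, in the spirit of [20]. Put
$$u_j=e^{-y_j-|\theta_j|^2/4},\qquad r=e^{-y-R^2},\qquad\varepsilon=e^{-y}n^{-\eta},\qquad a=(d+1)k,\qquad b=(d+1)s.$$
The random vector in the statement is $w+F(z)$. Each $z_j$ lies in the convex set $Z=\{(u,\omega):r\le u\le1,\ |\omega|\le Ru\}$ and has density at most $Cu^{-d-1}$.

Keep only $a$ coordinates of $F$, chosen so that their Jacobian determinant $Q$ is a nonzero integer polynomial. Project $w$ and $V_s$ accordingly. Since $\ell/m\ge R$, Lemma 2.3(a) gives
$$\Pr(|Q|\le n^{-\eta^2k})\le e^{-ckR}.$$

Divide $\mathbb R^a$ into grid cubes of side $r$, and fix one cube $\mathcal C$. The map $F$ is $n^{o(1)}$-Lipschitz on $Z^k$. Hence the $\varepsilon$-neighbourhood of $w+F(\mathcal C\cap Z^k)$ lies in a cube of side $rn^{o(1)}$. Divide that cube into cells of side $\varepsilon$.

The cell containing a point of $V_s$ is determined by the signs of $n^{o(1)}r/\varepsilon$ polynomials of degree at most $m+1$ in its $b$ parameters. By Warren's theorem [17, 9], $J\ge b$ such polynomials have at most $(8e(m+1)J/b)^b$ sign patterns, zeros included. So $V_s$ meets at most $(n^{o(1)}r/\varepsilon)^b$ cells. Their $\varepsilon$-neighbourhoods have total volume at most $n^{o(k)}r^b\varepsilon^{a-b}$.

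By Bézout's theorem, each value of $F$ has at most $(m+1)^a$ preimages with $Q\ne0$. The area formula then bounds the volume of those $z\in\mathcal C\cap Z^k$ that satisfy the event and have $|Q|>n^{-\eta^2k}$ by
$$n^{\eta^2k+o(k)}r^a(\varepsilon/r)^{a-b}\le r^an^{-2\eta^2k+o(k)}.$$
Here we used $a-b\ge3\eta k$.

It remains to sum over cubes. For one atom, at most $(CRi)^d$ cubes meet $Z$ with $u\in[ir,(i+1)r)$. On each of them, $r^{d+1}$ times the density is at most $Ci^{-d-1}$. Thus
$$\sum_{\mathcal C}r^a\sup_{\mathcal C}(\text{density of }z)\le\Big(CR^d\sum_{1\le i\le1/r}\frac1i\Big)^k=n^{o(k)}.$$
The total probability is at most $e^{-ckR}+n^{-2\eta^2k+o(k)}$. ∎

*Proof of Lemma 3.5.* W.h.p. three quarters of the data lie in $S/2$. It is negligible that this happens while $G(S)<1/2$. So w.h.p. $G(S)\ge1/2$.

For such $G$ and $\theta\in S$, consider
$$1\{|x|\le3\sqrt\ell\}\,\phi(x-\theta)/f_G(x).$$
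This function is bounded by $n^{o(1)}$, is $n^{o(1)}$-Lipschitz in $\theta$, and has mean $1-o(1/n)$ under $f_G$. Apply Hoeffding's inequality under $\Pi$ on a $1/n$-net of $S$. The ratios $r_i(\theta)=\phi(X_i-\theta)/f_G(X_i)$ then satisfy
$$\sup_{i,\theta}r_i(\theta)\le n^{o(1)},\qquad\sup_\theta\Big|\sum_i(r_i(\theta)-1)\Big|\le n^{1/2+o(1)}.$$
Replacing $G$ by the normalization of $\mu'$ changes each ratio by a factor $1+O(n^{-1/2})$, so both bounds persist. We use these new ratios.

Let $\omega\le n^{-1/2-\eta}$ be the ratio of the masses of $\tilde\nu$ and $\mu'$. Let $\bar r_i$ be the average of $r_i$ under the normalization of $\tilde\nu$. Then
$$\log\frac{\mathcal L(\mu'+\tilde\nu)}{\mathcal L(\mu')}=\sum_i\log\frac{1+\omega\bar r_i}{1+\omega}=\omega\sum_i(\bar r_i-1)+O(n^{1+o(1)}\omega^2)=o(1).$$
The sum in the second claim equals $\mu'(\mathbb R^d)^{-1}\sum_ir_i(\theta)/(1+\omega\bar r_i)=n^{1+o(1)}$. ∎

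Since $K_n^0\sim\Lambda(\ell)$ and $\Lambda(\ell/2)\sim2^{-\beta}\Lambda(\ell)$, Theorem 3.1 answers the question of [19] as follows.

**Corollary 3.6.** *Assume (A). If $\beta<d$, then*
$$K_n\sim K^0_{\lfloor\sqrt n\rfloor}+\frac\alpha2\log n.$$
*If $G_0\sim\mathrm{DP}(\alpha_0H_0)$, then $K_n\sim\frac{\alpha+\alpha_0}2\log n$. Throughout regime (A), $K_n\sim K_n^0$ holds if and only if $K_n^0\sim\alpha\log n$.*

### 3.2 Gamma prior on the concentration

**Theorem 3.7.** *Assume (A) with $\beta<d$, and let $\alpha\sim\mathrm{Gamma}(a_0,b_0)$. Then*
$$K_n\sim\alpha\log n\sim2K^0_{\lfloor\sqrt n\rfloor}\sim2^{1-\beta}K_n^0.$$

*Proof.* The first case of Lemma 3.2 holds uniformly for $\alpha\in[N/\ell,2N/\ell]$. This interval has prior probability $e^{-o(N)}$, so the truth has cost $O(N)$. Step 1 gives $K_n\to\infty$. By (2), w.h.p. $\alpha\le\ell^{d+1}$ and $K_n\le\ell^{d+3}$.

Given the data and $K_n=k$, the log-density of $\log\alpha$ has the decreasing derivative
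$$a_0+k-1-b_0\alpha-\sum_{i=1}^{n-1}\frac\alpha{\alpha+i}.$$
For $k$ in the range above, this is at least $\delta k/2$ when $\alpha\ell\le(1-\delta)k$, and at most $-\delta k/2$ when $\alpha\ell\ge(1+\delta)k$. Hence $\alpha\ell\sim K_n$. In particular $\alpha\ell\to\infty$. Since $T$ is conditionally $\mathrm{Gamma}(\alpha,1)$, we get $T=n^{o(1)}$.

Thus (7) holds with $v=N$, and w.h.p. there are at most $2N$ heavy atoms. Under $\Pi$, given $\alpha$ and taking $\eta=1/30$, their number is Poisson with mean at least $\alpha\ell/3$. For $C'\ge12$, the probability that $\alpha\ell\ge C'N$ while there are at most $2N$ of them is therefore at most $e^{-C'N/24}$. Taking $C'$ large in (2) gives (8).

Now (9) gives $K_n=N+\alpha\ell/2+o(N)$. Since $K_n\sim\alpha\ell$, we conclude that $K_n\sim2N$. ∎

### 3.3 Rapidly growing truths

We return to fixed $\alpha$.

**Theorem 3.8.** *Let $H$ be uniform on $\Theta$, and let $\delta>0$.*

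*(a) Uniformly over all data with $\max_i|x_i|\le3\sqrt{\log n}$,*
$$\Pi\big(K_n>(1+\delta)(2L)^d/d!\ \big|\ x_1,\dots,x_n\big)\to0.$$

*(b) For every fixed or random $G_0$ on $\Theta$, w.h.p. $K_n\le(1+\delta)L^d/d!$.*

*(c) Under (B), and for every Pitman–Yor truth with positive discount, w.h.p. $K_n\ge(1-\delta)L^d/(d+1)!$. If $G_0$ is a fixed law with a density on $\Theta$, w.h.p. $K_n\ge(1-\delta)(L/2)^d/d!$.*

*Remark.* Part (a) is a posterior counterpart of bounds on the number of atoms of the nonparametric maximum likelihood estimator [12, 16].

*Proof.* *Cost.* By Carathéodory's theorem, $G_0$ shares its moments up to degree $m=\lceil2L\rceil$ with a measure having at most $M$ atoms in $\Theta$. By Lemma 2.2, the two are indistinguishable. Move each atom uniformly within $\Theta$ by at most $n^{-2}$, and add to each jump an independent uniform variable on $[n^{-2},2n^{-2}]$. The result is still indistinguishable from $G_0$, and its density is at most $n^{CM}\pi$. Hence every truth on $\Theta$ has cost $O(L^d\ell)$.

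*Lower bounds.* Under (B), $\kappa\sim D_n$ and $y(t)=o(\ell)$. So the left side of (5) tends to $t^{1/d}$, and Step 1 applies unchanged.

Suppose instead that $G_0$ has a density, and take $m=2\lfloor(1-\eta)L/2\rfloor$. If $K_n<\binom{m/2+d}d$, some unit polynomial $p$ of degree at most $m/2$ vanishes on the atoms of $G_n$. Lemma 3.3 then gives
$$\int p^2e^{-|\theta|^2/4}\,dG_0\le n^{-\eta/2+o(1)}.$$
But $G_0$ dominates a multiple of a law with bounded density. By Lemma 2.3(a), the integral is at least $R^{-Cm}=n^{-o(1)}$ for every unit $p$. This proves (c).

*Upper bounds.* Put $\tau=n^{-5}$. Let $J$ count the jumps of size at least $\tau$, and let $\nu$ be the sum of the other atoms. For $|x|\le3\sqrt\ell$ and $\theta\in\Theta$, the ratio $\phi(x-\theta)/\phi(x)$ lies between $e^{-C\sqrt\ell}$ and $e^{C\sqrt\ell}$. So the posterior of $\mu$ is at most $e^{Cn\sqrt\ell}$ times its prior.

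Since $\Pi(\nu(\Theta)>n^{-3})\le e^{2\alpha-n^2}$, we may assume $\nu(\Theta)\le n^{-3}$. We may also assume $1/n\le T\le n$. The expected number of observations allocated to $\nu$ is then $o(1)$, so it suffices to bound $J$.

For a degree $m\asymp L$, call $\mu$ *stable* if $1/n\le T\le n$ and every measure on $\Theta$ with the same moments up to degree $m$ has likelihood at least $\mathcal L(\mu)/2$. We claim that
$$\Pi(J=M+j,\ \mu\text{ stable}\mid x_1,\dots,x_n)\le3e^{M+j}\frac{(6\alpha\ell)^j}{j!}.\tag{12}$$
Since $M/\ell\to\infty$, the sum of (12) over $j\ge\delta M/2$ tends to zero. It remains to choose $m$ so that $\mu$ is stable.

Put $g_\gamma=\mathrm{He}_\gamma\phi/f_G$ and $b_k=(3\sqrt\ell+\sqrt k)^k$. The identity $\mathrm{He}_k(x)=\mathbb E(x+iZ)^k$, with $Z$ standard normal, gives $|g_\gamma(x)|\le n^{o(1)}b_{|\gamma|}$ for $|x|\le3\sqrt\ell$. In (4) we now have $|\Delta_\gamma|\le C^{|\gamma|}$, and for $L\le m=O(L)$,
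$$\sum_{k>m}\frac{C^kb_k}{k!}\le\sum_{k>m}(CR/k)^{k/2}\le n^{-m/(2L)+o(1)}.\tag{13}$$
Thus $|f_{G'}/f_G-1|\le n^{-m/(2L)+o(1)}$ at the data whenever the moments of $G$ and $G'$ agree up to degree $m$. Taking $m=\lceil(2+\eta)L\rceil$ proves (a).

For (b), take $m=\lceil(1+\eta)L\rceil$. The squares of these relative differences sum to $o(1)$. For $\gamma\ne0$, the function $g_\gamma1\{|x|\le3\sqrt\ell\}$ has $f_G$-mean of modulus at most $b_{|\gamma|}/n$, by Cauchy–Schwarz. By Hoeffding's inequality and (2), w.h.p.
$$\Big|\sum_ig_\gamma(X_i)\Big|\le n^{1/2+\eta/4}b_{|\gamma|}\qquad(1\le|\gamma|\le3L).$$
Use this for degrees up to $3L$, and the pointwise bound for higher degrees. By (4) and (13), the relative differences also sum to $o(1)$, uniformly in $G'$. So $\mu$ is stable w.h.p., which proves (b).

*Proof of claim (12).* Let $a_i=u_i(\theta_i^\gamma)_{|\gamma|\le m}$ for the $J$ large atoms. Almost surely any $M$ of these vectors form a basis. Minimize $\sum_it_i$ subject to $t_i\ge0$ and $\sum_it_ia_i=\sum_ia_i$. The vector of ones is feasible. So there is a solution with $\sum_it_i\le J$ supported on a set $I$ of size $M$.

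Replace $u_i$ by $u_i'=t_iu_i+\tau$ for $i\in I$, delete the other $j$ large atoms, and keep $\nu$. For stable $\mu$, the likelihood falls by a factor of at most $2+o(1)$. The total mass increases by $M\tau=o(1)$. Since $u_i'\le(1+t_i)u_i$,
$$\prod_{i\in I}\frac1{u_i}\le e^J\prod_{i\in I}\frac1{u_i'}.$$
For fixed $I$, locations and deleted jumps, the map $u_I\mapsto u_I'$ is a translation. Integrating out a deleted atom contributes at most $\alpha\int_\tau^ndu/u=6\alpha\ell$. The choice of $I$ and the Poisson factorials contribute $\binom JMM!/J!=1/j!$. So the left side of (12) is at most its right side times $\Pi(J=M\mid x_1,\dots,x_n)\le1$. ∎

## 4 Extension to Pitman–Yor priors

Let $G$ now have a Pitman–Yor prior with parameters $\alpha>0$ and $0<\xi<1$. By [15, Proposition 21], we can again write $G=\mu/T$, with $T\sim\mathrm{Gamma}(\alpha,1)$ independent of $G$. Given $\zeta\sim\mathrm{Gamma}(\alpha/\xi,1)$, the atoms of $\mu$ form a Poisson process with intensity
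$$\frac{\zeta\xi}{\Gamma(1-\xi)}u^{-1-\xi}e^{-u}\,du\,H(d\theta).$$

**Theorem 4.1.** *Let $H$ be uniform.*

*(a) Under (A) with $\beta<d$, $K_n=n^{\xi/2+o(1)}$.*

*(b) If $G_0$ is a Pitman–Yor process with any discount $\xi_0\in(0,1)$, then $K_n=n^{\xi+o(1)}$.*

*Proof.* The cost argument for Theorem 3.8, with $\zeta$ conditioned to lie in $[n^{-3},2n^{-3}]$, again gives cost $n^{o(1)}$.

Let $\tau$ be a fixed negative power of $n$. Let $J(\tau)$ count the jumps of size at least $\tau$, and let $Y(\tau)$ be the sum of the others. Given $\zeta$, the first is Poisson with mean of order $\zeta\tau^{-\xi}$, and $\mathbb Ee^{Y(\tau)/\tau}\le\exp(C\zeta\tau^{-\xi})$. Discarding negligible events gives
$$J(\tau)+Y(\tau)/\tau\le n^{o(1)}(1+\zeta\tau^{-\xi}),\qquad1+J(\tau)\ge n^{-o(1)}\zeta\tau^{-\xi}.\tag{14}$$
Since $T=n^{o(1)}$, binomial tail bounds likewise show that every atom with jump at least $n^{-1+\eta}$ is occupied. They also show that at most $n^{o(1)}(1+nY(1/n))$ observations use jumps below $1/n$. Hence $K_n=n^{o(1)}(1+\zeta n^\xi)$, and it remains to determine $\zeta$.

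*(a)* Take $m=\lfloor\eta L\rfloor$. There are $o(L^d)$ true atoms with $y_j\le\ell/2$, so some unit polynomial $p$ of degree at most $m/2$ vanishes at all of them. By (1) and Lemma 3.3, w.h.p.
$$\int p^2e^{-|\theta|^2/4}\,d\mu\le n^{-1/2+2\eta}.$$
If $\zeta\ge n^{-\xi/2+4\eta}$, then by (14) at least $n^\eta$ jumps exceed $n^{-1/2+3\eta}$. By Lemma 2.3(b), outside a negligible event, every unit polynomial of degree at most $m$ has modulus at least $n^{-o(1)}$ at one of these atoms. This contradicts the last display. So $\zeta\le n^{-\xi/2+o(1)}$.

Now put $\tau=n^{-1/2-3\eta/(1-\xi)}$. Let $\nu$ be the sum of the atoms with jump below $\tau$, and let $\mu'=\mu-\nu$. By (14), both $\nu(\Theta)$ and $\tau(1+J(\tau))$ are at most $n^{-1/2-3\eta+o(1)}$.

Under the prior given $\mu'$, the variable $\zeta$ is gamma with shape $\alpha/\xi+J(\tau)$ and rate of order $\tau^{-\xi}$. The conditional mean of $\nu(\Theta)$ is $O(\tau(1+J(\tau)))$. So with conditional prior probability $1-o(1)$, we have $\nu(\Theta)\le n^{-1/2-2\eta}$ and $\zeta\ge\tau^\xi/\ell$. Lemma 3.5 transfers this to the posterior, as in Step 3. Therefore $\zeta=n^{-\xi/2+o(1)}$.

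*(b)* By absolute continuity, we may take $\mu_0$ to be a stable process. We first show that the cost is at most $C\varepsilon L^d\ell$ for every $\varepsilon\in(0,1)$, with $C$ independent of $\varepsilon$.

Put $m=\lceil2L\rceil$ and $\tau=n^{-\varepsilon}$. Call a true atom *large* if $\Lambda(y_j)\le C'M$, where $C'$ is large enough for Lemma 2.3(b). Large jumps are at least $\ell^{-C}$. Modify $\mu_0$ in three steps.

1. W.h.p. at most $n^\varepsilon$ other atoms have jump at least $\tau$. By Carathéodory's theorem, replace them by at most $M$ of them, reweighted to preserve their moments. Add an independent uniform variable on $[\tau,2\tau]$ to each new jump.
2. Draw $\zeta$ from its prior conditioned on $[\tau,2\tau]$. Replace the true atoms with jump below $\tau$ by an independent draw $\nu$ of the corresponding prior atoms.
3. These steps change the moments by at most $n^{-c\varepsilon}$ w.h.p. Restore them by changing the large jumps. By Lemma 2.3(b), changes of size $n^{-c\varepsilon+o(1)}$ suffice, so these jumps stay above $\tau$. The changes can be chosen not to depend on the values of the large jumps.

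The result is indistinguishable from $\mu_0$ by Lemma 2.2. Given $(\zeta,\nu)$, we bound the density of its $O(M)$ atoms above $\tau$. The locations chosen in step 1 contribute at most $(Cn^\varepsilon)^M$, and their jumps at most $\tau^{-M}$. The large atoms contribute $\ell^{O(M)}$, since step 3 translates their jumps. Orderings contribute $n^{o(M)}$.

On the event $T_0\le R$, the prior density of such a configuration is at least $n^{-C\varepsilon M}$, because $\zeta\tau^{-\xi}\le1$. The conditioning of $\zeta$ costs a factor $n^{C\varepsilon}$. This proves the cost bound.

Fix $\eta>0$ and suppose $\zeta\le n^{-2\eta}$. Under $\Pi$, the event $J(n^{-\eta})>D_n/2$ then has probability at most $(Cn^{-\eta})^{D_n/2}$. By (2) with $\varepsilon$ small, it can be discarded. By (14), at most $D_n/2$ atoms then carry all but $n^{-\eta+o(1)}$ of the mass of $G$.

Choose $y$ and $m$ as in Step 1 with $t=1/2$. Since $\Theta$ is bounded, Lemma 3.3 puts $\Phi(\mu_0)$ within $n^{-c}$ of $V_{\lfloor D_n/2\rfloor}$. Here $y=o(\ell)$, so Lemma 3.4 shows that this has vanishing probability. Thus $\zeta>n^{-2\eta}$ w.h.p. The event $\zeta>n^\eta$ is negligible, so $\zeta=n^{o(1)}$. ∎

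## 5 Discussion

Below the saturation level, the DPMM counts clusters as if it had seen the true labels of $\sqrt n$ observations and had used its prior to extrapolate to $n$. No method can see much further. By (1) and Lemma 2.2, in regime (A) the components of weight below $n^{-1/2-\eta}$ can be deleted without asymptotically changing the law of the data. A gamma prior on $\alpha$ learns the slope of the extrapolation, which explains why it succeeds for logarithmic growth. Above the saturation level, the order of $K_n$ is set by the number of estimable moments, and the true growth rate has no effect on it.

Several questions remain open. For Pitman–Yor truths, Theorem 3.8 places $K_n/D_n$ asymptotically between $1$ and $d+1$, and we have not determined a limit. Theorem 3.1 holds in probability over a random truth, and it does not cover specially arranged atoms, such as atoms on a curve. Finally, our results are first-order limits with a known kernel covariance. Fluctuations of $K_n$ and unknown covariances need further arguments.
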